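# Waiting time rules when delays meet: guarantees for delay management with independent source delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

In delay management one decides which vehicles wait for late feeders. In practice this is often read from a table that fixes one maximal waiting time per connection. We compare such tables with the optimum that knows all delays in advance. We assume that the source delays are independent random integers between $0$ and $D$, and use Schöbel's objective with constant weights.

Her never-meet property requires that no delay meets itself and that no two delays meet each other. We show that the second requirement can be dropped. Under the first one alone, a randomized algorithm, polynomial in the network size and $D$, finds a table whose expected delay is at most $2.46\,D$ times the expected optimum. The factor is $2.46$ for zero slack times and equal source delays. If every connection has positive slack, a table with factor $O(\log 2D)$ exists.

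On arbitrary networks, the factor $2.46\,D$ is achieved by preparing one plan for each possible source delay and superimposing the plans. Examples show that independence is needed, and that tables need a bound on how often a delay meets itself.

## 1 Introduction

A dispatcher who learns that a feeder train is late has a few minutes to decide whether the connecting vehicle waits. The *delay management problem* asks for all these decisions at once, such that the total delay of the passengers is minimal. In daily operation they are often taken from a **table** instead. Each connection $a$ has a maximal waiting time $r_a$, and the vehicle waits if a delay of at most $r_a$ suffices. A table needs no optimization at run time and no knowledge of other delays. How much is lost by using one?

Schöbel [Sch04] solved the problem in linear time under the *never-meet property*, which has two parts:

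1. The events reachable from a source delay form a tree.
2. The trees of different source delays are disjoint.

In this case a table is optimal, as we observe in Section 3.2. But the second part fails once many vehicles are late, and the experiments in [Sch04] show the conflicts growing with their number. How to use the algorithm in the presence of conflicts was left for further research.

The general problem is NP-hard even in restricted cases [GJPS05], while some special cases reduce to minimum cuts [GGJ+04]. Online algorithms with guarantees are known for a single train line [GJPW07, KTZ11], where stochastic models have also been studied [BBK13]. On networks, waiting time rules and related strategies have been evaluated by experiment [KS11, BS14, DH14]. We know of no earlier performance guarantee for them on networks in which delays meet.

We give such guarantees for independent source delays in $\{0,\dots,D\}$ and the objective with constant weights. Besides tables we consider **plans**: for each possible source delay a timetable is prepared as if it were the only one, and the plans of the delays that occur are superimposed. We obtain the following ratios between the expected delay of the rule and the expected optimum in hindsight.

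| | randomized, polynomial in network size and $D$ (Theorem 1) | existence (Theorem 2) |
|---|---|---|
| table | $2.46\,\kappa D$ | $O(\log 2D+\kappa K(L))$ |
| plans | $2.46\,D$ | $O(K(R)\log 2D)$ |

Here $\kappa$ is the largest number of paths along which one source delay can reach one event, so the first part of the never-meet property gives $\kappa=1$. A single source delay can cross at most $L$ connections in a row and reach at most $R$ events. The function $K(m)$ grows like $\log m/\log\log m$. No bound depends on how many delays occur or on how often different delays meet. For the exact passenger objective with at most $k$ transfers per passenger and period $T\ge D$, all bounds hold with an extra factor $k+1$.

Theorem 3 shows that the dependence on $\kappa$ is optimal up to a factor $O(\log\kappa)$, and that the guarantees fail for correlated delays.

Our rules write off a certain amount of delay at each event in advance and treat the rest as if delays never met. The scheme of buying a base solution and then paying for each request separately comes from stochastic and universal optimization [GPRS04, GGL+13, GKL24]. There it gives logarithmic factors for set cover and a polylogarithmic factor for undirected multicut; see [AGLW17] for a different benchmark. In our problem each request needs a whole cut in a directed network with slack times, and a table cannot tell which request caused a delay. The main new steps are a constant-factor construction for directed cuts (Lemma 5) and the use of quantiles of random timetables (Section 5).

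Section 2 fixes the notation. Section 3 derives plans and tables from the written-off delays, and Sections 4 and 5 show how to choose these delays. Section 6 contains the lower bounds.

## 2 Notation, concepts, and basic properties

Let $\mathcal N=(\mathcal E,\mathcal A)$ be an acyclic event-activity network with integer slack times $s_a\ge0$. The activities in $\mathcal A_{change}$ are called **connections**. The driving and waiting activities are called **vehicle activities**. Weights $w_i\ge0$ for events and $c_a\ge 0$ for connections are given. In [Sch04], $w_i$ passengers end their journey at $i$, and $c_a=Tw_a$, where $w_a$ passengers plan to use $a$.

**Notation 1** *A **timetable** is a vector of delays $y\in\{0,\dots,D\}^{\mathcal E}$ with $y_j\ge y_i-s_a$ for all vehicle activities $a=(i,j)$. The set of timetables is $Y$. A connection $a=(i,j)$ is **missed** if $y_j<y_i-s_a$. We write $Z(y)$ for the set of missed connections and*
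$$f(y)=\sum_{i\in\mathcal E}w_iy_i+\sum_{a\in Z(y)}c_a .$$

Given source delays $d\in\{0,\dots,D\}^{\mathcal E}$, problem (TDM-const) of [Sch04] is to minimize $f(y)$ over $y\in Y$ with $y\ge d$. Delays above $D$ are never needed. If all slack times and source delays are multiples of a common unit, time may be counted in this unit. In particular, the case of zero slack times and equal source delays has $D=1$.

The exact objective $f_{\rm TDM}$ charges a passenger $T$ if one of his connections is missed, and his arrival delay otherwise. If $D\le T$ and nobody changes more than $k$ times, a comparison passenger by passenger gives $f_{\rm TDM}\le f\le(k+1)f_{\rm TDM}$. Hence each upper bound below holds for $f_{\rm TDM}$ with an extra factor $k+1$.

**Notation 2** *Except in Theorem 3(b), the $d_u$, $u\in\mathcal E$, are independent random variables. Let $\Omega$ be the set of pairs $\omega=(u,t)$ with $t\ge1$ and $p_\omega:=\Pr[d_u=t]>0$. We say that $\omega$ **occurs** if $d_u=t$, and call $u$ a **source**. Let $y^*=y^*(d)$ be an optimal timetable for $d$, and put $\mathrm{OPT}=\mathbb E f(y^*)$.*

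**Notation 3** *A directed path is **short** if it starts at a source and its total slack is less than $D$. Let*

- *$\kappa$ be the largest number of short paths with the same first and the same last event,*
- *$L$ be the largest number of connections on a short path,*
- *$R$ be the largest number of events reached by short paths from one source.*

*All three are taken to be at least $1$. Let $K(m)$ be the least integer $K$ with $K!\ge4m$.*

For $\omega=(u,t)$ let $\hat y^\omega$ be the timetable in which $\omega$ is the only source delay and all vehicles wait. That is, $\hat y^\omega_j$ is the positive part of $t$ minus the least total slack of a path from $u$ to $j$, and it is $0$ if there is no such path. Note that $Z(\hat y^\omega)=\emptyset$.

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Lemma 1** *$Y$ is closed under $\vee$ and $\wedge$. Let $a=(i,j)$ be a connection.*

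1. *If $a$ is missed in the maximum of some timetables, it is missed in each of them that attains the maximum at $i$.*
2. *If $a$ is missed in their minimum, it is missed in each of them that attains the minimum at $j$.*

**Proof:** Inequalities $y_j\ge y_i-s_a$ are preserved by maxima and minima. If $y'\le y$ and $y'_i=y_i$, then $y_j<y_i-s_a$ implies $y'_j<y'_i-s_a$. The same holds if $y'\ge y$ and $y'_j=y_j$. QED

## 3 Two kinds of fixed rules

Both kinds of rules are built from a timetable $b\in Y$, called the **allowance**. It is used only for accounting: we pay $f(b)$ once, and delays up to $b$ are then free.

**Notation 4** *The **surcharge** of $y\in Y$ over $b$ is*
$$f(y\mid b)=\sum_{i\in\mathcal E}w_i(y_i-b_i)^+ +\sum_{a=(i,j)\in Z(y\vee b):\ y_i>b_i}c_a .$$

### 3.1 Plans

**Definition 1** *A system of **plans** assigns to each $\omega=(u,t)\in\Omega$ a timetable $x^\omega\le\hat y^\omega$ with $x^\omega_u=t$. In scenario $d$ it produces the maximum of the plans of all $\omega$ that occur, or $0$ if none occurs.*

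The resulting timetable is feasible for $d$. The delay of an event depends only on source delays at that event or preceding it.

**Lemma 2** *Let $b\in Y$, and for each $\omega=(u,t)$ let $y^\omega\in Y$ satisfy $y^\omega_u\ge t$. Then the plans $x^\omega=(y^\omega\vee b)\wedge\hat y^\omega$ have expected delay at most*
$$f(b)+\sum_{\omega\in\Omega}p_\omega f(y^\omega\mid b).$$

**Proof:** Let $x$ be the timetable produced in some scenario. Then $x_i\le b_i+\sum(y_i^\omega-b_i)^+$, where the sum runs over the $\omega$ that occur.

Let $a=(i,j)\in Z(x)$. By Lemma 1 and $Z(\hat y^\omega)=\emptyset$, we have $a\in Z(y^\omega\vee b)$ for some occurring $\omega$. If $y_i^\omega>b_i$, then $a$ is counted in $f(y^\omega\mid b)$. Otherwise $a\in Z(b)$ by Lemma 1. Now take expectations. QED

### 3.2 Tables

**Definition 2** *A **table** assigns a number $r_a\in\{0,\dots,D\}$ to each connection. In scenario $d$ it produces the following timetable, computed in topological order: $y_j$ is the maximum of $d_j$ and of the values $y_i-s_a$, taken over all vehicle activities $a=(i,j)$ and all connections $a=(i,j)$ with $y_i-s_a\le r_a$.*

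The next algorithm is the recursion of [Sch04] for the never-meet case, evaluated for all amounts of delay and modified by the allowance.

**Algorithm 1: Calculating a table from an allowance**

**Input:** $\mathcal N$, $s_a$, $w_i$, $c_a$, $b\in Y$.

**Output:** A table $r$.

**Step 1.** Put $V(i,t)=0$ for $t\le b_i$. In reverse topological order, for $b_i<t\le D$, put
$$V(i,t)=w_i(t-b_i)+\sum_{a=(i,j)\notin\mathcal A_{change}}V(j,t-s_a)+\sum_{a=(i,j)\in\mathcal A_{change}}\min\{c_a,V(j,t-s_a)\}.\tag{1}$$

**Step 2.** For each connection $a=(i,j)$, put $r_a=b_j$ if $a\in Z(b)$, and $r_a=\max\{t\le D:V(j,t)\le c_a\}$ otherwise.

The running time is $O(D(|\mathcal E|+|\mathcal A|))$. By induction, $V(i,t)$ is nondecreasing in $t$. Also $r_a\ge b_j$ for every connection $a=(i,j)$.

**Lemma 3** *In every scenario $d$, the timetable $y$ produced by this table satisfies*
$$f(y)\le f(b)+\sum_{u\in\mathcal E}V(u,d_u).$$

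**Proof:** Call $i$ *exposed* if $y_i>b_i$. If $a=(i,j)\in Z(y)\setminus Z(b)$, then $y_i-s_a>r_a\ge b_j\ge b_i-s_a$. So $i$ is exposed, and $V(j,y_i-s_a)>c_a$. Consequently
$$f(y)\le f(b)+\sum_{i\text{ exposed}}\ell(i),\qquad\text{where }\ell(i)=w_i(y_i-b_i)+\sum_{a=(i,j)\in Z(y)\setminus Z(b)}c_a .$$

For each exposed $j$ with $y_j\ne d_j$, choose an activity $a=(i,j)$ that attains the maximum in Definition 2, and call $i$ the parent of $j$. We have $a\notin Z(b)$, since otherwise $y_j\le r_a=b_j$. Hence $b_i-s_a\le b_j<y_j=y_i-s_a$, so $i$ is exposed. If $a$ is a connection, then $y_j\le r_a$ gives $V(j,y_j)\le c_a$.

The exposed events thus form a forest whose roots $u$ satisfy $y_u=d_u$. No chosen activity is missed, so (1) yields
$$V(i,y_i)\ge\ell(i)+\sum_{j\text{ child of }i}V(j,y_j).$$
Summing over the forest proves the claim. QED

To bound $V$, fix $\omega=(u,t)$. For a path $\pi$ from $u$, let $e(\pi)$ be its last event and let $\tau(\pi)$ be $t$ minus its total slack. Call $\pi$ *exposed* if $\tau(\pi)>b_{e(\pi)}$. Exposed paths are short. We write $\pi a$ for $\pi$ extended by the activity $a$.

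**Definition 3** *A **pruning** for $\omega$ is a set $Q$ of exposed paths from $u$ such that*

- *$Q$ is closed under taking prefixes, and contains the trivial path if that path is exposed,*
- *if $\pi\in Q$, $a$ is a vehicle activity and $\pi a$ is exposed, then $\pi a\in Q$.*

*Its cost is*
$$\sum_{\pi\in Q}\Big(w_{e(\pi)}\big(\tau(\pi)-b_{e(\pi)}\big)+\sum_{a:\ \pi a\text{ exposed},\ \pi a\notin Q}c_a\Big).$$

**Lemma 4** *$V(u,t)$ is at most the cost of any pruning for $(u,t)$. In particular, $V(u,t)\le\kappa f(y\mid b)$ for every $y\in Y$ with $y_u\ge t$.*

**Proof:** By backward induction and (1), for each $\pi\in Q$ the value $V(e(\pi),\tau(\pi))$ is at most the cost contributed by $\pi$ and its extensions in $Q$. Extensions that are not exposed have value $0$. This proves the first claim.

Given $y$, let $Q$ consist of the paths all of whose prefixes $\pi$ satisfy $b_{e(\pi)}<\tau(\pi)\le y_{e(\pi)}$. This is a pruning. Suppose that it pays for $a=(i,j)$ at $\pi$. Then $y_i>b_i$ and $y_i-s_a\ge\tau(\pi a)>\max\{y_j,b_j\}$, so $a$ is counted in $f(y\mid b)$. Finally, at most $\kappa$ paths of $Q$ end at any one event. QED

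For $b=0$ this recovers the never-meet case. Apply Lemma 4 to the restrictions of $y^*$ to the disjoint trees. Lemma 3 then shows that the table is optimal in every scenario with the never-meet property.

## 4 Allowances from minimum cuts

We use the standard expansion of a variable into levels (see, e.g., [Ish03]). The *level graph* has a sink $z$, vertices $(i,t)$ for $i\in\mathcal E$ and $1\le t\le D$, and the following arcs:

- $(i,t)\to z$ with capacity $w_i$;
- $(i,t)\to(i,t-1)$ with infinite capacity, for $t\ge2$;
- $(i,t)\to(j,t-s_a)$ for $a=(i,j)$ and $t>s_a$, with capacity $c_a$ if $a$ is a connection and infinite capacity otherwise.

A *cut* is a vertex set $X\not\ni z$ whose leaving arcs have finite total capacity $\operatorname{cap}(X)$. The cuts are exactly the sets $X(y)=\{(i,t):t\le y_i\}$ with $y\in Y$. We have
$$\operatorname{cap}(X(y))=\sum_iw_iy_i+\sum_{a=(i,j)\in\mathcal A_{change}}c_a(y_i-s_a-y_j)^+,$$
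and therefore
$$f(y)\le\operatorname{cap}(X(y))\le Df(y).\tag{2}$$

For cuts $X$ and $B$, let $\operatorname{cap}(X\mid B)$ be the capacity of the arcs from $X\setminus B$ to the complement of $X\cup B$. A connection $a=(i,j)$ counted in $f(y\mid b)$ gives such an arc for $X(y)$ and $X(b)$, namely $(i,y_i)\to(j,y_i-s_a)$. The arcs into $z$ account for the other terms. Hence
$$f(y\mid b)\le\operatorname{cap}(X(y)\mid X(b)).\tag{3}$$

Each $\omega\in\Omega$ is a vertex of the level graph. For $S\subseteq\Omega$ let $g(S)$ be the least capacity of a cut containing $S$. Put $\lambda=5/4$ and $\beta=1/(1-e^{-\lambda})$.

**Algorithm 2: Calculating an allowance by minimum cuts**

**Input:** The level graph and the probabilities $p_\omega$.

**Output:** A cut $B$, and a cut $X_\omega\ni\omega$ for each $\omega\in\Omega$.

**Step 1.** Draw $\xi\in[0,1]$ with density $\lambda e^{\lambda\xi}/(e^\lambda-1)$. Put each $\omega$ into a set $S$ independently with probability $1-e^{-\xi p_\omega}$.

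**Step 2.** For each $\omega$, find a minimum cut $X_\omega\supseteq S\cup\{\omega\}$.

**Step 3.** Put $\varphi(v)=\sum_{\omega:\,v\in X_\omega}p_\omega$ and $B_\theta=\{v:\varphi(v)\ge\theta\}$. Among the sets $B_\theta$ with $0<\theta\le\lambda$, choose $B$ minimizing
$$W(B)=\operatorname{cap}(B)+\sum_{\omega}p_\omega\operatorname{cap}(X_\omega\mid B).$$

We assume that the random numbers of Step 1 can be drawn exactly. The algorithm needs $|\Omega|\le D|\mathcal E|$ minimum cuts, and there are at most $D|\mathcal E|+1$ distinct sets $B_\theta$. The next lemma holds in any capacitated digraph in which the cuts $X_\omega$ exist.

**Lemma 5** *For every $S$, Steps 2 and 3 yield*
$$W(B)\le\beta\big(\lambda g(S)+\rho(S)\big),\qquad\text{where }\rho(S)=\sum_\omega p_\omega\big(g(S\cup\{\omega\})-g(S)\big).$$

**Proof:** For an arc $e=(v,v')$ let $o_e$ be the sum of $p_\omega$ over all $\omega$ such that $e$ leaves $X_\omega$. Put
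$$m_e=o_e-(\varphi(v)-\varphi(v'))^+\ge0 .$$
An arc of infinite capacity has $o_e=0$ and leaves no $B_\theta$. So every $B_\theta$ with $\theta>0$ is a cut, and we may ignore these arcs. Write $c_e$ for the capacity of $e$, and $P=\sum_\omega p_\omega$.

We have
$$\sum_ec_eo_e=\sum_\omega p_\omega\operatorname{cap}(X_\omega)=Pg(S)+\rho(S)$$
and
$$\sum_{e=(v,v')}c_e(\varphi(v)-\varphi(v'))^+=\int_0^P\operatorname{cap}(B_\theta)\,d\theta .$$
Subtracting gives
$$\sum_ec_em_e+\int_0^P\big(\operatorname{cap}(B_\theta)-g(S)\big)\,d\theta=\rho(S).$$
For $0<\theta\le P$ the cut $B_\theta$ contains $S$, so the integrand is nonnegative. For $\theta>P$ we have $B_\theta=\emptyset$. Therefore
$$\sum_ec_em_e+\int_0^\lambda\operatorname{cap}(B_\theta)\,d\theta\le\lambda g(S)+\rho(S).\tag{4}$$

Now draw $\theta$ with distribution function $h(x)=\min\{1,(e^x-1)/(e^\lambda-1)\}$. The function $h'+1-h$ equals $\beta$ on $(0,\lambda)$ and $0$ on $(\lambda,\infty)$. The arc $e=(v,v')$ contributes $c_e\eta_e$ to $\mathbb E\,W(B_\theta)$, where
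$$\eta_e=\big(h(\varphi(v))-h(\varphi(v'))\big)^++\big(1-h(\max\{\varphi(v),\varphi(v')\})\big)\,o_e .$$
If $\varphi(v)\le\varphi(v')$, then $\eta_e\le o_e=m_e$. Otherwise, since $h$ is nondecreasing,
$$\eta_e\le m_e+\int_{\varphi(v')}^{\varphi(v)}\big(h'(x)+1-h(x)\big)\,dx .$$
The integral is $\beta$ times the measure of those $\theta\in(0,\lambda]$ for which $e$ leaves $B_\theta$. Summing over the arcs,
$$\mathbb E\,W(B_\theta)\le\sum_ec_em_e+\beta\int_0^\lambda\operatorname{cap}(B_\theta)\,d\theta .$$
The claim follows from (4) and $\beta\ge1$. QED

**Theorem 1** *Let the source delays be independent with known distributions on $\{0,\dots,D\}$. In randomized time polynomial in $|\mathcal E|$, $|\mathcal A|$ and $D$ one can compute*

- *plans with expected delay at most $2.46\,D\cdot\mathrm{OPT}$, and*
- *a table with expected delay at most $2.46\,\kappa D\cdot\mathrm{OPT}$.*

*The expectation is over the scenario and the choices of the algorithm. In particular, fixed plans and a fixed table with these bounds exist.*

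**Proof:** Run Algorithm 2 and write $B=X(b)$ and $X_\omega=X(y^\omega)$. By (2), (3) and Lemma 2, the plans have expected delay at most $W(B)$. By Lemmas 3 and 4, the table of Algorithm 1 has expected delay at most $\kappa W(B)$.

To bound $\mathbb E\,W(B)$ we use a Poisson process, as is common for submodular functions [CCPV07]. Let $\Gamma(\xi)$ be the expectation of $g(S)$ for fixed $\xi$. Since $\omega$ enters $S$ at rate $p_\omega$, the derivative $\Gamma'(\xi)$ is the expectation of $\rho(S)$. Also $\Gamma(0)=0$. Lemma 5 gives
$$\mathbb E\,W(B)\le\frac{\beta\lambda}{e^\lambda-1}\int_0^1e^{\lambda\xi}\big(\lambda\Gamma(\xi)+\Gamma'(\xi)\big)\,d\xi=\frac{\beta\lambda e^\lambda}{e^\lambda-1}\,\Gamma(1)=\beta^2\lambda\,\Gamma(1),$$
and $\beta^2\lambda<2.46$.

The value $g(S)$ depends only on the highest level of $S$ at each event, and it is nondecreasing in these levels. For $\xi=1$ the levels are independent. The level at $u$ is at least $t\ge1$ with probability $1-\exp(-\Pr[d_u\ge t])\le\Pr[d_u\ge t]$. So the levels are stochastically dominated by $d$, and (2) gives
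$$\Gamma(1)\le\mathbb E\operatorname{cap}(X(y^*))\le D\cdot\mathrm{OPT}.$$
QED

**Corollary 1** *Let all slack times be zero and let the source delays be independent with a common positive amount. Then plans are within a factor $2.46$ of $\mathrm{OPT}$ on every network. If each source satisfies the first part of the never-meet property, the same holds for a table.*

## 5 Allowances from optimal timetables

The factor $D$ in Theorem 1 arises because the level graph may charge one missed connection $D$ times. We now reduce it to a logarithm by working with the distribution of $y^*$ itself.

### 5.1 Quantiles of random timetables

**Notation 5** *For a random timetable $y$ and $0<\theta\le1$, the **quantile** $y[\theta]$ is given by $y[\theta]_i=\max\{t\ge0:\Pr[y_i\ge t]\ge\theta\}$.*

A quantile is a timetable, but it may miss many more connections than $y$ does on average. This is repaired by combining it with a few independent samples.

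**Lemma 6** *Let $y$ be a random timetable.*

1. *For $0<\delta\le1$ there is a random timetable $b\ge y[\delta]$ with $\mathbb Ef(b)\le\big(\lceil\frac2\delta\ln D\rceil+\frac2\delta\big)\,\mathbb Ef(y)$.*
2. *There is a random timetable $x$ with $y[1]\le x\le y[1/2]$ such that every connection $a$ satisfies $\Pr[a\in Z(x)]\le(\lceil4\ln D\rceil+4)\Pr[a\in Z(y)]$.*

**Proof:** For a vehicle activity $a=(i,j)$ we have $\Pr[y_j\ge t-s_a]\ge\Pr[y_i\ge t]$. Hence $y[\theta]\in Y$.

For a connection $a=(i,j)$ put $\zeta_a=\Pr[a\in Z(y)]$. If $a\in Z(y[\theta])$, then $t=y[\theta]_i\in\{1,\dots,D\}$ satisfies
$$\Pr[y_j\ge t-s_a]<\theta\le\Pr[y_i\ge t].$$
For each $t$ this confines $\theta$ to an interval of length at most $\zeta_a$. So the set of $\theta$ with $a\in Z(y[\theta])$ has measure at most $D\zeta_a$.

Let $y^1,\dots,y^m$ be independent copies of $y$, independent of $\theta$.

*Part 1.* Take $m=\lceil\frac2\delta\ln D\rceil$, draw $\theta$ uniformly from $[\delta/2,\delta]$, and put $b=y[\theta]\vee y^1\vee\dots\vee y^m$. Markov's inequality gives $y[\theta]_i\le\frac2\delta\mathbb Ey_i$. Hence $\mathbb Eb_i\le(m+\frac2\delta)\mathbb Ey_i$.

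Suppose $a=(i,j)\in Z(b)$. By Lemma 1, either $a$ is missed in one of the copies, or $a\in Z(y[\theta])$ and all copies are below $y[\theta]$ at $i$. Given $\theta$, all copies are below $y[\theta]$ at $i$ with probability at most $(1-\delta/2)^m\le1/D$. Thus
$$\Pr[a\in Z(b)]\le m\zeta_a+\frac1D\cdot\frac2\delta\,D\zeta_a=\Big(m+\frac2\delta\Big)\zeta_a .$$

*Part 2.* Take $m=\lceil4\ln D\rceil$, draw $\theta$ uniformly from $[1/2,3/4]$, and put $x=y[\theta]\wedge y^1\wedge\dots\wedge y^m$. Then $y[1]\le x\le y[1/2]$.

Suppose $a=(i,j)\in Z(x)$. By Lemma 1, either $a$ is missed in one of the copies, or $a\in Z(y[\theta])$ and all copies are above $y[\theta]$ at $j$. Given $\theta$, all copies are above $y[\theta]$ at $j$ with probability at most $(3/4)^m\le1/D$. Thus $\Pr[a\in Z(x)]\le(m+4)\zeta_a$. QED

### 5.2 Few delays meet above the allowance

Fix a timetable $b\ge y^*[1/32]$ and an integer $K\ge1$. Conditioning on $\omega$ means conditioning on the event that $\omega$ occurs.

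**Notation 6** *Let $\Omega(i,t)=\{\omega:\Pr[y^*_i\ge t\mid\omega]\ge1/4\}$ and $\Omega_i=\Omega(i,b_i+1)$. Let $N_i$ be the number of $\omega\in\Omega_i$ that occur. Put*
$$\Lambda(\omega)=\sum_iw_i\,\big|\{t>b_i:\omega\in\Omega(i,t)\}\big|+\sum_{\substack{a=(i,j)\in\mathcal A_{change}\\ \omega\in\Omega_i}}c_a\Pr[a\in Z(y^*),\ N_i\le K\mid\omega].$$

We think of $\Lambda(\omega)$ as the budget of $\omega$. The next lemma is the only place in this section where independence is used.

**Lemma 7**

1. *$\Pr[N_i>K\mid\omega]\le1/K!$ for all $i$ and $\omega$.*
2. *$\sum_\omega p_\omega\Lambda(\omega)\le\max\{32,K\}\cdot\mathrm{OPT}$.*

**Proof:** Let $t>b_i$ and $q=\Pr[y_i^*\ge t]$, so that $q<1/32$. Let $N$ count the $\omega\in\Omega(i,t)$ that occur. It is a sum of independent indicators, one per source, with mean $\mu=\sum_{\omega\in\Omega(i,t)}p_\omega$. Hence $\mathbb EN^2\le\mu+\mu^2$. By the definition of $\Omega(i,t)$ and the Cauchy–Schwarz inequality,
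$$\mu/4\le\mathbb E\big[N\,\mathbf 1\{y_i^*\ge t\}\big]\le\sqrt{q(\mu+\mu^2)} .$$
So $\mu/(1+\mu)\le16q<1/2$. This gives $\mu<1$ and then
$$\sum_{\omega\in\Omega(i,t)}p_\omega\le32\Pr[y_i^*\ge t]<1.\tag{5}$$

Given $\omega=(u,t')$, the event $N_i>K$ requires that at least $K$ sources other than $u$ contribute to $N_i$. They do so independently, with total mean below $1$ by (5). A union bound over $K$-sets of sources gives probability at most $1/K!$. This is Part 1.

By (5), the first sum in $\Lambda$ contributes at most $32\sum_iw_i\mathbb Ey^*_i$ to $\sum_\omega p_\omega\Lambda(\omega)$. For a connection $a=(i,j)$,
$$\sum_{\omega\in\Omega_i}p_\omega\Pr[a\in Z(y^*),N_i\le K\mid\omega]=\mathbb E\big[N_i\,\mathbf 1\{a\in Z(y^*),N_i\le K\}\big]\le K\Pr[a\in Z(y^*)].$$
Adding up gives Part 2. QED

### 5.3 The logarithmic bounds

**Theorem 2** *Let the source delays be independent with values in $\{0,\dots,D\}$. Then there exist*

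1. *a table with expected delay $O(\log2D+\kappa K(L))\cdot\mathrm{OPT}$, and*
2. *plans with expected delay $O(K(R)\log2D)\cdot\mathrm{OPT}$.*

*The implied constants are absolute.*

**Proof:** By Lemma 6 there is a fixed $b\ge y^*[1/32]$ with $f(b)=O(\log2D)\cdot\mathrm{OPT}$. It remains to pay for each $\omega=(u,t)$ from its budget.

*Part 1.* Let $K=K(L)$. For a short path $\pi$ from $u$, let $1-\psi(\pi)$ be the probability, given $\omega$, of the following event: some connection of $\pi$ is missed in $y^*$, and the first such connection $(i,j)$ has $N_i\le K$.

The trivial path has $\psi=1$. Appending a vehicle activity does not change $\psi$. For a connection $a=(i,j)$,
$$0\le\psi(\pi)-\psi(\pi a)\le\Pr[a\in Z(y^*),N_i\le K\mid\omega].\tag{6}$$

Suppose that $\pi$ is exposed, ends at $i$, and has $\psi(\pi)\ge1/2$. By Lemma 7, given $\omega$, no connection of $\pi$ is missed with probability at least $\psi(\pi)-L/K!\ge1/4$. In that case $y^*_i\ge\tau(\pi)$. Hence
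$$\omega\in\Omega(i,t')\quad\text{for all }b_i<t'\le\tau(\pi),\qquad\text{and in particular }\omega\in\Omega_i.\tag{7}$$

Draw $\theta$ uniformly from $[1/2,1]$. Let $Q$ consist of the paths $\pi$ from $u$ all of whose prefixes are exposed and for which $\psi(\pi)\ge\theta$. This is a pruning.

By (7), the event term of a path in $Q$ ending at $i$ is at most the term of $i$ in $\Lambda(\omega)$. A connection $a=(i,j)$ is paid for at $\pi$ only if $\psi(\pi a)<\theta\le\psi(\pi)$. By (7) this requires $\omega\in\Omega_i$, and its probability is at most twice the right-hand side of (6). At most $\kappa$ short paths from $u$ end at any one event. So $Q$ has expected cost at most $2\kappa\Lambda(\omega)$, and Lemma 4 gives $V(u,t)\le2\kappa\Lambda(\omega)$.

By Lemmas 3 and 7, the table of Algorithm 1 has expected delay at most
$$f(b)+2\kappa\max\{32,K(L)\}\cdot\mathrm{OPT}.\tag{8}$$

*Part 2.* Let $K=K(R)$. Let $F$ be the event that $N_i\le K$ for all $i$ with $\hat y^\omega_i>0$. There are at most $R$ such $i$, so Lemma 7 gives $\Pr[F\mid\omega]\ge1/2$.

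Let $y$ be distributed as $y^*$ given $\omega$ and $F$. Take $x$ from Part 2 of Lemma 6 and put $y^\omega=x\wedge\hat y^\omega$. Then $y^\omega_u\ge t$, because $y_u\ge t$ always holds.

If $y^\omega_i\ge t'$, then $\Pr[y^*_i\ge t'\mid\omega,F]\ge1/2$, and hence $\omega\in\Omega(i,t')$. So the event terms of $f(y^\omega\mid b)$ are at most those of $\Lambda(\omega)$.

Now let $a=(i,j)$ be counted in $f(y^\omega\mid b)$. Then $y^\omega_i>b_i$, so $\omega\in\Omega_i$ and $\hat y_i^\omega>0$. Applying Lemma 1 twice gives $a\in Z(x)$. For such $a$,
$$\Pr[a\in Z(x)]\le(\lceil4\ln D\rceil+4)\cdot2\Pr[a\in Z(y^*),N_i\le K\mid\omega].$$
Hence some outcome of $x$ has $f(y^\omega\mid b)=O(\log2D)\,\Lambda(\omega)$. Lemmas 2 and 7 complete the proof. QED

If every connection has slack at least $1$, then $L\le D$. This gives a bound in which the size of the network does not appear.

**Corollary 2** *Let the source delays be independent, let $\kappa=1$, and let every connection have positive slack. Then some table has expected delay $O(\log2D)\cdot\mathrm{OPT}$.*

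Theorem 2 makes no claim about running time, since computing $y^*$ is NP-hard. However, its proof uses only that $y^*(d)$ is a timetable with $y^*(d)\ge d$. Any offline method can therefore be turned into a table, using only a few sample scenarios.

**Corollary 3** *Let the source delays be independent, and let $H$ be a deterministic method that returns a feasible timetable for each scenario. Suppose its output on $\lceil256\ln(4D|\mathcal E|)\rceil$ independent scenarios is given. Then, in randomized time polynomial in $|\mathcal E|$, $|\mathcal A|$ and $D$, one can compute a table with the following property. With probability at least $1/2$, its expected delay is at most $O(\log2D+\kappa K(L))$ times that of $H$.*

**Proof:** Let $y^*=H(d)$. Apply Part 1 of Lemma 6 with $\delta=1/64$ to the empirical distribution of the samples, and run Algorithm 1 on the resulting $b$.

By Chernoff's bound, with probability at least $3/4$, each of the at most $D|\mathcal E|$ events $\{y_i^*\ge t\}$, $t\ge 1$, that has probability at least $1/32$ also has empirical frequency at least $1/64$. Then $b\ge y^*[1/32]$, and (8) holds with $\mathbb Ef(y^*)$ in place of $\mathrm{OPT}$. By Markov's inequality, $f(b)=O(\log2D)\,\mathbb Ef(y^*)$ with probability at least $3/4$. QED

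## 6 The assumptions are needed

**Theorem 3** *The following holds already for zero slack times, $D=1$, and at most one transfer per passenger.*

*(a) For every $\kappa=2^h$ with $h\ge1$ there is an instance with this value of $\kappa$ and independent source delays in which every table has expected delay at least $\frac{\kappa}{16\log_2\kappa}\,\mathrm{OPT}$.*

*(b) For every square $m\ge4$ there is an instance with $\kappa=1$, with $4m+2$ events and with correlated source delays in which every table and every system of plans has expected delay at least $\frac{\sqrt m}{12}\,\mathrm{OPT}$.*

**Proof:** We describe each instance by a layered digraph with vertex weights and arc costs. A vertex in layer $l$ stands for a vehicle that drives once, from station $l$ to station $l+1$. Source delays occur at arrivals, and a vertex is called delayed if its arrival is. An arc stands for a connection.

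A vertex weight $w$ is realized by $w$ passengers who use only that vehicle. An arc cost $c$ is realized by $c/T$ passengers who use both vehicles. We take $T$ so large that the arrival delays of the latter passengers add at most $1$ to the objective. Scaling makes all passenger numbers integral.

Some arcs are *heavy*. Their cost is so large that missing one in a scenario with a single source delay already gives the claimed bound. So we may assume that this does not happen.

*(a)* Take the complete $\kappa$-ary tree of height $h$, with leaves at height $0$. The root has weight $\kappa$ and all other vertices have weight $0$. Each non-root vertex $v$ of height $j$ has an arc of cost $2^j$, called its *gate*, to a new vertex $v'$. A heavy arc leads from $v'$ to the parent of $v$.

For each tree vertex $v$ of height $j\ge1$, add a source $\hat v$ with heavy arcs to all children of $v$. It is delayed with probability $p_v=2^{-j-1}\kappa^{j-h}$. The digraph is layered if $v$, $v'$ and $\hat v$ are placed in layers $2j$, $2j+1$ and $2j-3$. The largest number of paths from a source to an event is $\kappa$.

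The delay of $\hat v$ can be handled at cost $2^j$, by missing the gate of $v$ or, if $v$ is the root, by delaying it. The maximum of these timetables is feasible. Since $\sum_vp_v\le1/2$, Lemma 1 gives
$$\mathrm{OPT}\le\sum_vp_v2^{\text{height}(v)}+\tfrac12=\tfrac{h+1}2\le h .$$

Fix a table, and call a gate *closed* if its waiting time is $0$. Let $x_j$ be the fraction of closed gates at height $j$. Let $C_v$ be the cost of the table when only $\hat v$ is delayed. This scenario has probability at least $p_v/2$.

*Case 1: $\sum_jx_j\ge1/2$.* If only $\hat v$ is delayed, all children of $v$ are delayed and their closed gates are missed. Hence $\sum_vp_vC_v\ge\frac\kappa4\sum_jx_j\ge\kappa/8$.

*Case 2: $\sum_jx_j<1/2$.* More than half of the leaves have no closed gate on their path to the root. So for more than half of the vertices $v$ of height $1$, the delay of $\hat v$ reaches the root. The sources of height $1$ have total probability $1/4$. Hence again $\sum_vp_vC_v\ge\kappa/8$.

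In both cases the expected delay of the table is at least $\kappa/16$.

*(b)* This example is modelled on the lower bounds for universal set cover (compare [AGLW17]). Take sources $v_1,\dots,v_m$, gates $(v_i,v_i')$ of cost $1$, and heavy arcs from each $v_i'$ to one vertex of weight $\sqrt m$. With probability $1/\sqrt m$ all sources are delayed. Otherwise a single, uniformly chosen source is delayed.

Missing the gate in the single-source scenarios and waiting everywhere in the other one shows $\mathrm{OPT}\le3$.

Consider a table or a system of plans. If only $v_i$ is delayed, then either the last vertex is delayed or the gate of $v_i$ is missed. If the former holds for at least half of the sources, the expected delay is at least $(1-1/\sqrt m)\sqrt m/2\ge\sqrt m/4$.

Otherwise at least $m/2$ gates are missed in their single-source scenarios. No other source precedes $v_i'$, so these gates are also missed when all sources are delayed. The expected delay is then at least $\sqrt m/2$. QED

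## 7 Conclusions

For independent source delays, the two parts of the never-meet property play different roles. Meetings of different delays can be absorbed into an allowance, after which the never-meet recursion yields a provably good table. Meetings of a delay with itself can make every table poor, by a factor almost linear in $\kappa$. This loss disappears if the rule may depend on the cause of the delay.

We have not shown that the constant $2.46$ or the dependence on $D$, $L$ and $R$ is best possible. In particular, it is open whether tables achieve an absolute constant for $\kappa=1$ and arbitrary slack times. Our proofs use the model of [Sch04], in which routes are fixed, there are no headway constraints, and source delays are lower bounds on event times. Extensions beyond this model, and the values of $\kappa$ in real networks, remain to be studied.
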